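\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
}
\newenvironment{proof}{\textit{Proof.}}{\hfill$\square$}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the cost of the quotient game and balanced contributions properties for games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) study five extensions of the equal surplus division value to games with a priori unions. Four are computed from a linear number of coalition worths. The fifth, the only one with both the quotient game and the balanced contributions properties, uses exponentially many. We show that every efficient and individually rational value with these two properties must, in the worst case, read $2^{\Omega(n)}$ worths of an $n$-player game. This holds already on convex games and on voting games. It needs no linearity, symmetry or continuity, and it has a quantitative version for values that satisfy the properties approximately. On the class of all games, we also determine which values with the two properties need only polynomially many worths, and the exact exponent. An efficient one does so if and only if it is the equal division value whenever the number of unions is large enough.
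\end{abstract}

\section{Introduction}

A rule for sharing the proceeds of cooperation is judged by its properties and by the information that it requires. The Shapley value (Shapley, 1953) uses the worth of every coalition of the $n$ players. The equal division value uses a single worth, and the equal surplus division value (Driessen and Funaki, 1991) uses $n+1$. When each worth has to be estimated or agreed upon, this is a strong argument for the egalitarian values.

When the players are grouped in a priori unions, the usual counterpart of the Shapley value is the Owen value (Owen, 1977). Two of its properties have become a standard for coalitional values. By the quotient game property, a union obtains in total what it would obtain as one player of the game among unions. By balanced contributions in the unions, any two members of a union affect each other equally by leaving it. V\'azquez-Brage et al. (1997) show that no other extension of the Shapley value has both properties. Alonso-Meijide and Fiestras-Janeiro (2002) obtain a parallel result for the Banzhaf value.

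Alonso-Meijide et al. (2020) and Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) bring the egalitarian values into this setting. Their extension of equal division has both properties, but it may pay a player less than he can earn alone. The equal surplus division value avoids this defect, and they extend it in five ways. Four of the extensions remain simple, and each of them loses one of the two properties. The fifth keeps both, but it involves every subset of every union. This raises a general question. Is there some other value, perhaps nonlinear or asymmetric, that is individually rational, has the two properties and can still be computed from few worths?

Our main result, Theorem \ref{main}, says that there is none. Suppose that a value distributes at most the worth of the grand coalition, is individually rational, has balanced contributions in the unions, and pays each union an amount that depends only on the partition and the quotient game. Then, in the worst case, it must read $2^{\Omega(n)}$ worths, even if it is defined only for convex games or only for voting games. More precisely, if unions have at most $p$ members and the properties may fail by $\eps$, it must read at least $\min\{2^p,1/\eps\}^c/(2n^4)$ worths, where $c>0$ is an absolute constant. For exact values, the fifth extension of equal surplus division matches this bound up to the constant in the exponent and a polynomial factor.

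We then drop individual rationality and consider the values with the two properties that are defined for all games. We show that one parameter decides whether such a value needs polynomially many worths, and gives the exact exponent (Theorem \ref{reach}). An efficient one needs polynomially many if and only if it coincides with equal division as soon as there are enough unions (Theorem \ref{ed}). A related hardness result holds for games described by circuits (Theorem \ref{circuits}).

Lower bounds are well known for particular values. Deng and Papadimitriou (1994) prove that the Shapley value of weighted majority games is \#P-hard. Bachrach et al. (2010) bound the number of worths needed to approximate the classical power indices, and Uribarri and Matakos (2026) do so for the exact Shapley value under restrictions on the order of the interactions. Besner (2020) obtains polynomial algorithms for Shapley-type values on suitable level structures. Closest in spirit, Hiraki et al. (2026) use a bound on the number of relevant coalitions as an axiom, and characterize an egalitarian alternative to the Shapley value for games without unions. Our situation differs in that the properties do not single out a value. Every anonymous value, however irregular, has an extension with the two properties, so there is no formula whose coefficients could be inspected. All proofs are in the Appendix.

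\section{Preliminaries}

\subsection{TU-games and values}

A TU-game $(N,v)$ consists of a finite set $N$ of $n$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The number $v(S)$ is the worth of $S$, and $\mathcal{G}_N$ is the set of games on $N$. We write $i$ for $\{i\}$ and put $v^0(S)=v(S)-\sum_{i\in S}v(i)$.

A game is monotone if $v(S)\le v(T)$ for $S\subseteq T$. It is convex if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$, and superadditive if this holds for disjoint $S,T$. We use two classes of superadditive games:
\begin{itemize}
\item $\mathcal{C}_N$, the monotone convex games with $v(N)=1$;
\item $\mathcal{V}_N$, the \emph{voting games}, that is, the monotone superadditive games with worths in $\{0,1\}$ and $v(N)=1$.
\end{itemize}
The dictator game of $i$ is the voting game in which a coalition has worth one when it contains $i$. In the majority game, it has worth one when it has more than $n/2$ members.

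A value $f$ selects a vector $f(N,v)\in\mathbb{R}^N$ for each game. It is efficient if the payoffs add up to $v(N)$, and anonymous if it commutes with bijections between player sets. The equal division and equal surplus division values are
\[
ED_i(N,v)=\frac{v(N)}{n},\qquad ESD_i(N,v)=v(i)+\frac{v^0(N)}{n}.
\]
The Shapley value is efficient, and Hart and Mas-Colell (1989) show that
\begin{equation}
\begin{gathered}
Sh_i(N,v)=\Pi(N,v)-\Pi(N\setminus i,v),\\
\text{where}\quad \Pi(W,v)=\sum_{\emptyset\ne X\subseteq W}\frac{(|X|-1)!\,(|W|-|X|)!}{|W|!}\,v(X).
\end{gathered}
\label{pot}
\end{equation}
Here a game and its restrictions are denoted by the same letter. In particular, the Shapley value has balanced contributions (Myerson, 1980):
\begin{equation}
Sh_i(N,v)-Sh_i(N\setminus j,v)=Sh_j(N,v)-Sh_j(N\setminus i,v).
\label{bc}
\end{equation}

\subsection{Games with a priori unions}

A game with a priori unions $(N,v,P)$ adds to a TU-game a partition $P=\{P_1,\dots,P_m\}$ of $N$. We put $M=\{1,\dots,m\}$ and $p_k=|P_k|$. The partitions of $N$ and $M$ into singletons are $P^n$ and $P^m$. The quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\cup_{k\in R}P_k)$. If $S$ is a union of $P$, then $f_{[S]}(v/P)$ denotes the payoff that $f$ gives to $S$ as a player of the quotient game.

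A value $g$ for games with a priori unions selects a vector $g(N,v,P)\in\mathbb{R}^N$. We write $g_S=\sum_{i\in S}g_i$, and we omit the argument $N$ when it is fixed. The value $g$ is efficient if $g_N(v,P)=v(N)$ always holds. It is a \emph{coalitional $f$ value} if $g(N,v,P^n)=f(N,v)$ for every game.

\bigskip
\noindent\textbf{Quotient Game Property (QGP).} For every $(N,v,P)$, every numbering of its unions and every $k\in M$,
\[
g_{P_k}(N,v,P)=g_k(M,v/P,P^m).
\]

\noindent\textbf{Balanced Contributions in the Unions (BCU).} For every $(N,v,P)$ and any two members $i,j$ of one union,
\[
g_i(N,v,P)-g_i(N,v,P_{-j})=g_j(N,v,P)-g_j(N,v,P_{-i}),
\]
where $P_{-l}$ arises from $P$ when $l$ leaves his union and becomes a singleton.

\bigskip

We will refer to three values of Alonso-Meijide et al. (2020). For $i\in P_k$,
\begin{gather*}
ED^U_i(v,P)=\frac{v(N)}{mp_k},\qquad ESD3^U_i(v,P)=v(i)+\frac{v^0(N)}{mp_k},\\
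ESD2^U_i(v,P)=v(i)+\frac{v^0(P_k)}{p_k}+\frac{v(N)-\sum_{l\in M}v(P_l)}{mp_k}.
\end{gather*}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) show that $ED^U$ satisfies both properties, that $ESD2^U$ satisfies QGP and that $ESD3^U$ satisfies BCU.

\subsection{The information needed by a value}

Let $g$ be defined for the games of a class $\mathcal{D}\subseteq\mathcal{G}_N$ and all partitions of $N$. An algorithm for $g$ is given $P$, reads worths of an unknown game $v\in\mathcal{D}$ one at a time, and returns $g(v,P)$. Each choice of a coalition may depend on the earlier answers. We count only the worths read and allow any amount of computation. Algorithms are deterministic unless we say otherwise.

\begin{defin}
A coalition $T$ is \emph{relevant at} $(v,P)$ if some $v'\in\mathcal{D}$ differs from $v$ only at $T$ and satisfies $g(v',P)\ne g(v,P)$.
\end{defin}

On input $(v,P)$, an algorithm must read every coalition that is relevant there, since otherwise it would give the same answer for $v$ and $v'$. This is the usual sensitivity bound for decision trees (Buhrman and de Wolf, 2002). Hiraki et al. (2026) count the coalitions that are relevant at some game. To cover adaptive algorithms, we need many coalitions to be relevant at the same game.

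\section{The values satisfying quotient game and balanced contributions}

If $g$ satisfies QGP, then the value $f(N,v)=g(N,v,P^n)$ is anonymous, because the singletons may be numbered in any order. The next proposition shows that QGP and BCU put no further restriction on $f$. For $\emptyset\neq S\subseteq P_k$, let $P^S$ be the partition obtained from $P$ by breaking $P_k$ into $S$ and singletons.

\begin{prop}
\label{rep}
For every anonymous value $f$ there is a unique coalitional $f$ value satisfying QGP and BCU. For $i\in P_k$ it is given by
\[
g^f_i(N,v,P)=Sh_i(P_k,w),\quad\text{where } w(S)=f_{[S]}(v/P^S)\text{ for }\emptyset\ne S\subseteq P_k.
\]
\end{prop}

This is a direct application of Myerson (1980), and we use it only as a tool. The uniqueness argument is that of V\'azquez-Brage et al. (1997). The same reduction appears for networks with externalities in Huettner (2026, Proposition 11).

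\begin{remark}
\label{esd5}
The value $g^{Sh}$ is the Owen value, and $g^{ED}=ED^U$. The value $g^{ESD}$ is the one that Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) call $ESD5^U$.\footnote{In the last case of their formula for the weights, the sum over $j$ should be read as a product. We do not use that formula.} In this case
\[
w(S)=\sum_{i\in S}v(i)+E-\bigl(E-v^0(S)\bigr)\Bigl(1-\frac{1}{m+p_k-|S|}\Bigr),
\]
where $E=v^0(N)-\sum_{l\ne k}v^0(P_l)$. If $v$ is superadditive, then $v^0$ is monotone and $0\le v^0(S)\le E$. So every marginal contribution of $i$ in $w$ is at least $v(i)$, and $ESD5^U_i(v,P)\ge v(i)$. If no union has more than $p$ members, $ESD5^U$ is computed from at most $n2^p$ worths.
\end{remark}

\section{A lower bound for individually rational values}

In this section $N$ is fixed, $\mathcal{D}$ is $\mathcal{C}_N$ or $\mathcal{V}_N$, and $g$ is defined for the games of $\mathcal{D}$ and all partitions of $N$. A lower bound for $\mathcal{D}$ also applies to every larger class of games. Besides BCU, we consider three properties.

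\bigskip
\noindent\textbf{Feasibility (FE).} For all $v$ and $P$, $g_N(v,P)\le v(N)$.

\bigskip
\noindent\textbf{Individual Rationality (IR).} For all $v$, $P$ and $i$, $g_i(v,P)\ge v(i)$.

\bigskip
\noindent\textbf{Quotient Invariance (QI).} If $v/P=v'/P$, then $g_S(v,P)=g_S(v',P)$ for every union $S\in P$.

\bigskip

QI follows from QGP and is much weaker. It involves only one player set, and it lets the payoff of a union depend in any way on who belongs to each union. For instance, unions may be weighted by their sizes, as in G\'omez-R\'ua and Vidal-Puga (2010). We say that FE, IR, QI or BCU holds \emph{within} $\eps$ if each of its equalities or inequalities fails by at most $\eps$. We read $1/0$ as $\infty$.

\begin{theo}
\label{main}
There is an absolute constant $c>0$ with the following property. Let $\mathcal{D}$ be $\mathcal{C}_N$ or $\mathcal{V}_N$, and let $0\le\eps\le1$, $1\le p\le n$ and $q\ge1$. Suppose that $g$ satisfies FE, IR, QI and BCU within $\eps$ on $\mathcal{D}$. Suppose also that at most $q$ coalitions are relevant at each $(v,P)$ whose unions have at most $p$ members. Then
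\[
q\ \ge\ \frac{1}{2n^4}\,\min\Bigl\{2^p,\frac1\eps\Bigr\}^{c}.
\]
In particular, every algorithm for a value satisfying FE, IR, QI and BCU on $\mathcal{D}$ reads $2^{\Omega(n)}$ worths in the worst case.
\end{theo}

The constant that the proof gives is small, and we have not tried to optimize it. The next result shows the mechanism behind the theorem. A value that satisfies QI and BCU and reads few worths must ignore the strength of most unions of moderate size.

\begin{theo}
\label{blind}
Let $g$ satisfy QI and BCU on $\mathcal{V}_N$, with at most $q$ coalitions relevant at each $(v,P)$. Let $i\in N$, and let $d$ be a positive integer with $8d\le n/100$. Draw $U$ uniformly among the sets of $8d$ players that contain $i$, and let $P$ consist of $U$ and singletons. With probability at least $1-n^4q\,2^{-d}$, the union $U$ receives the same total in the dictator game of $i$ as in the majority game.
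\end{theo}

If $q$ is polynomial in $n$, this already happens for unions whose size is of order $\log n$. Individual rationality then gives such a union the whole worth of the majority game. The proof of Theorem \ref{main} applies this argument to several unions at once and contradicts feasibility.

Table \ref{tab} shows that none of the four properties can be omitted from Theorem \ref{main}. Its last row shows that, for $\eps=0$, the exponential dependence on $p$ is the right one.

\begin{table}[h!]
\begin{center}
\begin{tabular}{c|cccc|c}
 & FE & IR & QI & BCU & Worths read, at most\\ \hline
$g_i=v(N)$ & $-$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $1$\\
$ED^U$ & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$ & $1$\\
$ESD3^U$ & $\checkmark$ & $\checkmark$ & $-$ & $\checkmark$ & $n+1$\\
$ESD2^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $-$ & $2n+1$\\
$ESD5^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $n2^p$
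\end{tabular}
\end{center}
\caption{Properties and information of five values on $\mathcal{C}_N$ and $\mathcal{V}_N$}
\label{tab}
\end{table}

Coalitional values are often estimated by sampling (Saavedra-Nieves et al., 2018), so we also consider random choices of $g$. Call a random value \emph{$\eps$-accurate} if the following holds for any two games of $\mathcal{D}$: with probability at least $1-3^{-n}$, all instances of FE, IR, QI and BCU that involve only these games hold within $\eps$. For such values, a power of $1/\eps$ is the right dependence on the error.

\begin{theo}
\label{random}
Let $\mathcal{D}$, $\eps$, $p$ and $q$ be as in Theorem \ref{main}. Its bound on $q$ holds for every $\eps$-accurate random value whose realizations read at most $q$ worths when unions have at most $p$ members. For $\eps>0$, there is an $\eps$-accurate random value that reads $O(n^3/\eps^2)$ worths for every partition.
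\end{theo}

\section{The values that need polynomially many worths}

We now return to values defined for all games and all player sets. The results of this section use this unrestricted domain. By Proposition \ref{rep}, the values satisfying QGP and BCU are exactly the values $g^f$ with $f$ anonymous. Let $q_f(n)$ be the worst-case number of worths read by a best algorithm for $g^f$ on $n$ players.

\subsection{The exact exponent}

Given a player $i$ of a game $(R,u)$ and a coalition $T$, the \emph{side of $i$} is the one of $T$ and $R\setminus T$ that contains $i$. The other one is the \emph{opposite side}.

\begin{defin}
A \emph{witness} for $f$ consists of a player $i$ and two games $(R,u)$, $(R,u')$ that differ at exactly one coalition and satisfy $f_i(R,u)\ne f_i(R,u')$. Its \emph{size} is the number of players on the side of that coalition opposite to $i$. The \emph{reach} $\rho(f)$ is the supremum of the sizes of all witnesses, or zero if there are none.
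\end{defin}

\begin{theo}
\label{reach}
Let $f$ be an anonymous value. If $\rho(f)=0$, then $q_f(n)\le1$. If $1\le\rho(f)<\infty$, then $q_f(n)=\Theta(n^{\rho(f)})$. If $\rho(f)=\infty$, then $q_f(n)$ grows faster than every polynomial.
\end{theo}

This explains the difference between the two egalitarian values. The reach of $ED$ is zero. The payoff $ESD_i$ depends on $v(i)$, whose opposite side consists of all the other players, so the reach of $ESD$ is infinite.

\subsection{A characterization of equal division}

There are many values of finite reach, such as $f_i(N,v)=v(N)-\sum_{j\ne i}v(j)$. Under efficiency, only equal division remains, apart from games with a bounded number of players.

\begin{theo}
\label{ed}
Let $g$ be an efficient value for all games with a priori unions that satisfies QGP and BCU. Then $g$ can be computed from polynomially many worths if and only if there is $m_0$ such that $g=ED^U$ on all games with at least $m_0$ unions.

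More precisely, if $g=g^f$ and $f$ differs from $ED$ on some game with $r$ players, then $q_f(n)\ge\lfloor n/r\rfloor^{\lfloor r/2\rfloor}$ for all $n\ge r$.
\end{theo}

For example, suppose that an efficient anonymous value $f$ differs from $ED$ for every number of players $r\geq 2$. Taking $r=2\lfloor n/6\rfloor$ gives $q_f(n)\ge3^{\lfloor n/6\rfloor}$ for all $n\ge6$.

The difficulty persists when the algorithm receives a complete description of the game.

\begin{theo}
\label{circuits}
Let $f$ be efficient and anonymous, and suppose that it differs from $ED$ on every dictator game with at least two players. Consider the problem of deciding whether $g^f(N,v,P)=g^f(N,v',P)$, given $P$ and Boolean circuits for two $\{0,1\}$-valued games $v,v'$, not necessarily monotone. This problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theo}

\section*{Appendix}

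We begin with four lemmas. The first two show that a change in the payoff of a union must also be visible at one of a short list of other unions. The last two show that this rarely happens when few coalitions are relevant.

In the lemmas we fix a set $F\subseteq N$ and a partition of $N\setminus F$. For $\emptyset\ne W\subseteq F$, the partition $P^W$ consists of these fixed unions, the union $W$, and the singletons of $F\setminus W$.

\begin{lemma}
\label{l1}
Suppose that $g$ satisfies BCU within $\eps$ at the game $v$, and put $w(W)=g_W(v,P^W)$. Then $|g_i(v,P^W)-Sh_i(W,w)|\le2^{|W|}\eps$ for all $i\in W\subseteq F$.
\end{lemma}

\begin{proof}
Let $e_i(W)=g_i(v,P^W)-Sh_i(W,w)$. These numbers add up to zero over $i\in W$. Since $(P^W)_{-j}=P^{W\setminus j}$, BCU and (\ref{bc}) give, for distinct $i,j\in W$,
\[
|e_i(W)-e_j(W)|\le\eps+|e_i(W\setminus j)|+|e_j(W\setminus i)|.
\]
Averaging over $j$ and using induction on $|W|$, we get $|e_i(W)|\le(2^{|W|-1}-1)\eps$.
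\end{proof}

\bigskip

Let $d$ be a positive integer and $s=8d$. A \emph{step at $T$} is a pair of games $(v,v')$ of $\mathcal{D}$ that differ only at $T$. Its \emph{sides} are $T$ and $N\setminus T$, and it \emph{splits} the sets that meet both sides.

Let $U,B\subseteq F$ be disjoint ordered sets of $s$ players. Denote by $U_a$ and $B_b$ their first $a$ and $b$ members. The \emph{test sets} of $(U,B)$ are
\begin{itemize}
\item the nonempty subsets of $U$ or of $B$ with at most $d$ members, and
\item the sets $U_a\cup B_b$ with $d\le a,b\le s$.
\end{itemize}
A step $(v,v')$ is \emph{clean} for a set $U\subseteq F$ of $s$ players in either of two cases. The first is that it splits $U$. The second is that $U$ lies on one side, and there are a set $B\subseteq F$ on the other side and orderings of $U$ and $B$ such that $g(v,P^W)=g(v',P^W)$ for every test set $W$.

\begin{lemma}
\label{l2}
There is an absolute constant $K\ge1$ with the following property. If a step $(v,v')$ is clean for $U$, and $g$ satisfies QI and BCU within $\eps$ at these two games, then
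\[
|g_U(v',P^U)-g_U(v,P^U)|\le K^s\eps .
\]
\end{lemma}

\begin{proof}
Put $z(X)=g_X(v',P^X)-g_X(v,P^X)$ for $\emptyset\ne X\subseteq F$. If the step splits $X$, then $v/P^X=v'/P^X$, so $|z(X)|\le\eps$. This settles the first case. In the second case we have $z(X)=0$ for every test set $X$. All implicit constants below are absolute.

For $d\le a\le s$ define the polynomial
\[
\phi_a(y)=\sum_{X\subseteq U_a,\ |X|>d}z(X)\,(1-y)^{|X|-d-1}\,y^{a-|X|},
\]
and define $\psi_b$ in the same way from $B_b$. Then $\phi_a$ has degree less than $a-d$, $\psi_b$ has degree less than $b-d$, $\phi_d=\psi_d=0$, and $\phi_s(0)=z(U)$. Put
\[
\langle\xi,\eta\rangle=\int_0^1\xi(y)\eta(y)\,y^d(1-y)^d\,dy,\qquad
\Delta_{kl}=\langle\phi_{d+k},y^l\rangle+\langle y^k,\psi_{d+l}\rangle
\]
for $0\le k,l\le s-d$.

We first show that $\Delta$ is small. Let $W_{kl}=U_{d+k}\cup B_{d+l}$. The coefficient of $z(X)$ in $\Pi(W,z)$ equals $\int_0^1(1-y)^{|X|-1}y^{|W|-|X|}dy$. Hence $\Delta_{kl}$ is exactly the contribution to $\Pi(W_{kl},z)$ of the sets $X$ that are not split. All the coefficients add up to $\sum_{j\le|W_{kl}|}1/j\le2s$, so
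\[
|\Pi(W_{kl},z)-\Delta_{kl}|\le2s\eps .
\]
Since $g(v,P^{W_{kl}})=g(v',P^{W_{kl}})$, Lemma \ref{l1} gives $|Sh_j(W_{kl},z)|\le2^{2s+1}\eps$ for every $j\in W_{kl}$. By (\ref{pot}), $\Pi(W_{kl},z)$ changes by at most this amount when $k$ or $l$ decreases by one. As $\Delta_{00}=0$, we conclude that $|\Delta_{kl}|\le2^{O(s)}\eps$ for all $k,l$.

We now recover the polynomials from $\Delta$. Let $\Phi_{kj}$ and $\Psi_{kj}$ be the coefficients of $y^j$ in $\phi_{d+k}$ and $\psi_{d+k}$, and let $G_{kl}=\langle y^k,y^l\rangle$. The matrices $\Phi$ and $\Psi$ are strictly lower triangular, and $\Delta=\Phi G+G\Psi^{\top}$. The matrix $G$ is positive definite, so $G=LL^{\top}$ with $L$ lower triangular and invertible. Then
\[
L^{-1}\Delta(L^{-1})^{\top}=L^{-1}\Phi L+(L^{-1}\Psi L)^{\top}.
\]
The first term on the right is strictly lower triangular and the second is strictly upper triangular, so they cannot cancel. With $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Euclidean norm of the entries, it follows that
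\begin{equation}
|z(U)|\le\|\Phi\|_2\le\|L\|\,\|L^{-1}\|^3\,\|\Delta\|_2 .
\label{chol}
\end{equation}
For $\eps=0$ the proof is complete.

For $\eps>0$ it remains to bound the norms. The entries of $G$ lie in $[0,1]$, so $\|L\|^2=\|G\|\le s$. Let $\xi$ be a polynomial of degree at most $s-d$ with coefficient vector $x$. Then $x^{\top}Gx\ge(3/16)^d\int_{1/4}^{3/4}\xi^2$. The orthonormal Legendre polynomials of the interval $[1/4,3/4]$ are
\[
\sqrt{4j+2}\,\sum_{h=0}^j\binom jh\binom{j+h}{h}\Bigl(2y-\frac32\Bigr)^h,
\]
and for $j\le s$ their coefficients are at most $2^{O(s)}$ in absolute value. Expanding $\xi$ in this basis gives $\|x\|_2^2\le2^{O(s)}\int_{1/4}^{3/4}\xi^2$. Thus the least eigenvalue of $G$ is at least $2^{-O(s)}$, and $\|L^{-1}\|\le2^{O(s)}$. The lemma follows from (\ref{chol}).
\end{proof}

\bigskip

For $n\ge100$ we define games $v_*$ and $v_i$, $i\in N$. If $\mathcal{D}=\mathcal{V}_N$, then $v_*$ is the majority game and $v_i$ is the dictator game of $i$. If $\mathcal{D}=\mathcal{C}_N$, write $x_+=\max\{x,0\}$ and $\kappa(T)=|T|^2/(2n^2)$, and let
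\begin{align*}
v_*(T)&=\kappa(T)+\Bigl(\frac{|T|}{n}-0.5\Bigr)_+,\\
v_i(T)&=\kappa(T)+0.01\,|T\cap\{i\}|+\Bigl(\frac{|T\cup i|}{n}-0.51\Bigr)_+ .
\end{align*}
Each summand is a monotone convex game, and $v_*(N)=v_i(N)=1$. For both classes these games belong to $\mathcal{D}$, and $v_i(i)\ge0.01$.

\begin{lemma}
\label{l3}
Let $n\ge100$ and $i\in N$. There is a random path of at most $n^22^n$ steps from $v_i$ to $v_*$ in $\mathcal{D}$, whose distribution does not depend on $g$, with two properties.
\begin{itemize}
\item[(a)] In every step, the side of $i$ has at most $0.51n$ players.
\item[(b)] Let $P$ be a partition such that at most $q$ coalitions are relevant at each $(v,P)$. Then the expected number of steps that change $g(\cdot,P)$ is at most $n^2q$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a pair of games $(x,x')$ a \emph{stage} if every game that agrees at each coalition with $x$ or with $x'$ belongs to $\mathcal{D}$. We first join $v_i$ to $v_*$ by at most $n^2$ stages.

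Let $\mathcal{D}=\mathcal{V}_N$. For $t=1,\dots,\lfloor n/2\rfloor$, in this order, lower to zero the worths of the coalitions of size $t$ that contain $i$. Then, for $t=n-1,\dots,\lfloor n/2\rfloor+1$, in this order, raise to one the worths of the coalitions of size $t$ that do not contain $i$. The game stays monotone when any one of these operations is carried out only in part. It also stays superadditive: in the first phase all coalitions of worth one contain $i$, and in the second they are all strict majorities. So each operation is a stage, and the side of $i$ has at most $n/2$ players for every coalition that changes.

Let $\mathcal{D}=\mathcal{C}_N$. We have $|v_i(T)-v_*(T)|\le0.01$ for all $T$. The two games agree if $i\in T$ and $|T|>0.51n$, and also if $i\notin T$ and $|T|<0.49n$. Divide the segment from $v_i$ to $v_*$ into $n^2$ equal parts. Every game $x$ on the segment is $\kappa$ plus a monotone convex game. Hence, for distinct $j,l\notin T$,
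\begin{gather*}
x(T\cup j)-x(T)\ge\frac1{2n^2},\\
x(T\cup\{j,l\})-x(T\cup j)-x(T\cup l)+x(T)\ge\frac1{n^2}.
\end{gather*}
These differences remain positive if each worth moves by at most $0.01/n^2$, and the worths of $\emptyset$ and $N$ never move. So each part is a stage.

Within a stage $(x,x')$, give independent uniform times in $[0,1]$ to the coalitions at which $x$ and $x'$ differ, and switch their worths in the order of these times. This defines the path, and (a) holds. For (b) we use the diagonal argument of Owen (1972) and Russo (1981). Let $x_\tau$ be the game reached at time $\tau$. Whether exchanging the two possible worths of $T$ in $x_\tau$ changes $g(\cdot,P)$ does not depend on the time of $T$. Conditioning on that time, we see that the step at $T$ changes $g(\cdot,P)$ with probability at most
\[
\int_0^1\Pr\bigl[T\text{ is relevant at }(x_\tau,P)\bigr]\,d\tau .
\]
The sum of these integrals over $T$ is at most $q$, and there are at most $n^2$ stages.
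\end{proof}

\begin{lemma}
\label{l4}
Let $|F|-s\ge0.99n$ and $i\in F$. Suppose that at most $q$ coalitions are relevant at each $(v,P^W)$ with $|W|\le2s$. Draw the path of Lemma \ref{l3} and, independently, a uniform set $U\subseteq F$ of $s$ players containing $i$. With probability at least $1-2sn^3q\,2^{-d}$, every step of the path is clean for $U$.
\end{lemma}

\begin{proof}
For the moment, let $U$ be a uniform ordered set of $s$ players of $F$, not required to contain $i$. Consider one step of the path. Let $A$ be the set of players of $F$ on the side of $i$, and put $\mu=|F|$, $\alpha=|A|$ and $\beta=\mu-\alpha$. By Lemma \ref{l3}(a), $\alpha\le0.51n$ and $\beta-s\ge0.48n$. Therefore
\[
\frac\alpha\mu\le0.525=\frac{1.05}{2},\qquad \frac{\mu}{\beta-s}\le2.1=2\cdot1.05 .
\]
Draw a uniform ordered set $B$ of $s$ players of $F\setminus A$. Call the step \emph{spoiled} if $U\subseteq A$ and the step changes $g(\cdot,P^W)$ for some test set $W$ of $(U,B)$. This cannot happen if $\alpha<s$, so assume that $\alpha\ge s$.

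A test set is specified by $a$ positions in $U$ and $b$ positions in $B$. Given that $U\subseteq A$, it is uniform among the sets with $a$ members in $A$ and $b$ members in $F\setminus A$. So, for any $W\subseteq F$ of size $a+b$, the probability that $U\subseteq A$ and this test set equals $W$ is at most
\[
\frac{\binom\alpha s}{\binom\mu s\binom\alpha a\binom\beta b}
=\frac{1}{\binom{\mu}{a+b}\binom{a+b}{a}}\prod_{j=a}^{s-1}\frac{\alpha-j}{\mu-j}\prod_{j=0}^{b-1}\frac{\mu-a-j}{\beta-j}
\le\frac{\lambda_{ab}}{\binom{\mu}{a+b}},
\]
where
\[
\lambda_{ab}=\Bigl(\frac94\Bigr)^d\,\frac{2^{a+b-s}}{\binom{a+b}{a}} .
\]
Here we used $1.05^{2s}=(1.05^{16})^d\le(9/4)^d$. The bound does not depend on the step. Sum it over the sets $W$ of size $a+b$ and over the steps that change $g(\cdot,P^W)$. By Lemma \ref{l3}(b), this choice of positions spoils at most $\lambda_{ab}n^2q$ steps in expectation.

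We add up the numbers $\lambda_{ab}$. The test sets of the first kind contribute
\[
2\Bigl(\frac94\Bigr)^d\sum_{j=1}^d\binom sj2^{j-s}
\le2\Bigl(\frac94\Bigr)^d2^{-7d}(8e)^d=2\Bigl(\frac{9e}{64}\Bigr)^d\le2\cdot2^{-d}.
\]
For $a\ge b$, the quantity $\binom{a+b}{a}2^{-a-b}$ does not increase when $a$ increases or $b$ decreases. By symmetry, its minimum over $d\le a,b\le s$ is attained at $(s,d)$. So each of the at most $s^2$ test sets of the second kind has
\[
\lambda_{ab}\le\Bigl(\frac94\Bigr)^d\frac{2^d}{\binom{9d}{d}}\le2^{-d},
\]
because $\binom{9d}{d}\ge9^d$. The expected number of spoiled steps is thus at most $2s^2n^2q\,2^{-d}$.

Finally, condition on $i\in U$, an event of probability at least $s/n$. The expected number of spoiled steps is then at most $2sn^3q\,2^{-d}$. When $i\in U$, each step either splits $U$ or has $U\subseteq A$. Hence every step that is not spoiled is clean.
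\end{proof}

\bigskip

Proof of Proposition \ref{rep}.

\bigskip

\begin{proof}
For $P=P^n$, anonymity gives $w(i)=f_i(N,v)$, so $g^f$ is a coalitional $f$ value. The efficiency of the Shapley value gives $g^f_{P_k}(N,v,P)=f_{[P_k]}(v/P)$, which is QGP. The game attached to the union $P_k\setminus j$ of $P_{-j}$ is the restriction of $w$, so BCU follows from (\ref{bc}).

Conversely, let $g$ be a coalitional $f$ value satisfying QGP and BCU. Then $g_S(N,v,P^S)=f_{[S]}(v/P^S)$, and Lemma \ref{l1} with $F=P_k$ and $\eps=0$ gives $g=g^f$.
\end{proof}

\bigskip

Proof of Theorem \ref{main}.

\bigskip

\begin{proof}
Choose $0<c\le1/160000$ with $(2K^8)^c\le2$, where $K$ is the constant of Lemma \ref{l2}. Put $\Lambda=\min\{2^p,1/\eps\}$ and $d=\lfloor c\log_2\Lambda\rfloor$. It suffices to prove that $q\ge2^d/n^4$, which is clear if $d=0$. So let $d\ge1$ and suppose that $n^4q<2^d$. With $s=8d$ we have
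\[
200s\le\frac{p}{100}\le\frac n{100},\qquad 2^dK^s\le\Lambda .
\]

Draw uniformly $200$ disjoint sets $U^1,\dots,U^{200}$ of $s$ players, and a uniform member $i_l$ of each $U^l$. Let $P$ consist of these sets and singletons. For each $l$, draw the path of Lemma \ref{l3} from $v_{i_l}$ to $v_*$.

Fix $l$, and condition on $i_l$ and on the other $199$ sets. Let $F$ be the set of players outside those sets. Then $|F|-s\ge0.99n$, and $U^l$ is uniform among the sets of $s$ players of $F$ that contain $i_l$. Since $2s\le p$, Lemma \ref{l4} applies. The probability that, for some $l$, a step of the $l$-th path is not clean for $U^l$ is therefore at most
\[
400sn^3q\,2^{-d}\le\frac{n^4q\,2^{-d}}{50}<\frac1{50}.
\]
By Lemma \ref{l3}(b) and Markov's inequality, the probability that more than $400n^2q$ steps of the $200$ paths change $g(\cdot,P)$ is at most $1/2$. Fix an outcome in which neither event occurs. Lemma \ref{l2} gives
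\[
\sum_{l=1}^{200}\bigl|g_{U^l}(v_*,P)-g_{U^l}(v_{i_l},P)\bigr|\le400n^2qK^s\eps .
\]
All worths are nonnegative, so IR gives $g_{U^l}(v_{i_l},P)\ge0.01-s\eps$. It also gives $g_j(v_*,P)\ge-\eps$ for each singleton $j$ of $P$. By FE,
\[
1+\eps\ \ge\ g_N(v_*,P)\ \ge\ 2-n\eps-400n^2qK^s\eps .
\]
This is impossible if $\eps=0$. If $\eps>0$, then, since $q\geq1$ and $n\ge160000$,
\[
1\le(n+1+400n^2qK^s)\eps\le n^4qK^s\eps<2^dK^s\eps\le\Lambda\eps\le1,
\]
which is again a contradiction.
\end{proof}

\bigskip

Proof of Theorem \ref{blind}.

\bigskip

\begin{proof}
Apply Lemma \ref{l4} with $F=N$ and $s=8d$. Since $2s\le n$, with probability at least $1-n^4q\,2^{-d}$ every step from the dictator game to the majority game is clean for $U$. By Lemma \ref{l2} with $\eps=0$, no such step changes the total payoff of $U$.
\end{proof}

\bigskip

Proof of Theorem \ref{random}.

\bigskip

\begin{proof}
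Repeat the proof of Theorem \ref{main}, drawing $g$ independently of the unions and the paths. Lemmas \ref{l3} and \ref{l4} use none of the four properties, so they hold for each realization of $g$. The rest of the proof uses the properties only at pairs of consecutive games of the paths, and there are at most $200n^22^n$ such pairs. The probability that the properties fail at one of them is at most $200n^2(2/3)^n<1/4$, as $n\ge160000$. Since $1/50+1/2+1/4<1$, the same contradiction follows.

For the upper bound, take the games $w$ of Remark \ref{esd5}. In each union, replace $Sh(P_k,w)$ by the average of the vectors of marginal contributions along $J$ independent uniform orders. This reads $O(nJ)$ worths. The totals of the unions are those of $ESD5^U$, and each marginal contribution of $i$ lies in $[v(i),1]$. So FE, IR and QI hold exactly. By Hoeffding's inequality, a given payoff differs from that of $ESD5^U$ by more than $\eps/4$ with probability at most $2e^{-J\eps^2/8}$. Two games involve at most $2n^{n+1}$ payoffs. Hence, for a suitable $J=O(n^2/\eps^2)$, BCU holds within $\eps$ at both games with probability at least $1-3^{-n}$.
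\end{proof}

\bigskip

The remaining proofs rely on two more lemmas. From now on $\mathcal{D}=\mathcal{G}_N$, and $P^W$ consists of $W$ and singletons.

\begin{lemma}
\label{l5}
Let $f$ be anonymous, and let $t,h$ be positive integers. Suppose that $f$ has a witness of size at least $t$ with $r$ players, and let $n\ge r+2t(h-1)$. Then at least $h^t$ coalitions are relevant for $g^f$ at some $(v,P^W)$ with $n$ players.
\end{lemma}

\begin{proof}
Let the witness consist of $i$, $(R,u)$ and $(R,u')$, and let the two games differ at $T_0$. Let $A$ be the side opposite to $i$, and take $A'\subseteq A$ with $|A'|=t$. Enlarge $R$ to a set $N$ of $n$ players. Form disjoint classes $Z_l$, $l\in A'$, where $Z_l$ consists of $l$ and $2h-2$ new players. Define
\[
v(X)=u\Bigl(\bigl(X\cap(R\setminus A')\bigr)\cup\{l\in A':|X\cap Z_l|\text{ is odd}\}\Bigr).
\]
This game is invariant under permutations within the classes. Let $T=A$ if $i\notin T_0$, and $T=N\setminus A$ otherwise. Let $v'$ agree with $v$, except that $v'(T)=u'(T_0)$.

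Put $z(S)=f_{[S]}(v'/P^S)-f_{[S]}(v/P^S)$, and call a nonempty set $S$ \emph{active} if $z(S)\ne0$. Every active set lies in $A$ or in $N\setminus A$, since otherwise the two quotient games coincide. The set $\{i\}\cup(N\setminus R)$ is active, because its two quotient games are copies of $u'$ and $u$.

We claim that some $W\subseteq N$ contains exactly one active set and has the following property. For each $l\in A'$, the one of $W$ and $N\setminus W$ that contains $l$ contains at least $h$ members of $Z_l$. Let $H$ consist of $h-1$ new players from each class. Minimality below refers to inclusion.

\textbf{Case i)} $H$ contains an active set. Let $W$ be a minimal active subset of $H$. For each $l\in A'$ we have $l\notin W$ and $|Z_l\setminus W|\ge h$.

\textbf{Case ii)} $H$ contains no active set, but $A$ does. Let $S$ be a minimal active subset of $A$ and $W=S\cup H$. An active subset of $W$ lies in $S$ or in $H$, so it equals $S$. If $l\in S$, then $|Z_l\cap W|=h$. Otherwise $|Z_l\setminus W|=h$.

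\textbf{Case iii)} Neither $H$ nor $A$ contains an active set. Let $S\subseteq N\setminus A$ be a minimal active set, and let
\[
W=S\cup\{l\in A':|S\cap Z_l|\ge h-1\}.
\]
Again $S$ is the only active subset of $W$. If $l\in W$, then $|Z_l\cap W|\ge h$. Otherwise $|Z_l\setminus W|\ge h+1$.

This proves the claim. Let $S$ be the active subset of $W$, and let $j\in S$. By Proposition \ref{rep} and (\ref{pot}),
\[
g^f_j(v',P^W)-g^f_j(v,P^W)=Sh_j(W,z)=\frac{(|S|-1)!\,(|W|-|S|)!}{|W|!}\,z(S)\ne0 .
\]
So $T$ is relevant at $(v,P^W)$. The permutations within the classes that preserve $W$ fix both $v$ and $P^W$, and $g^f$ commutes with permutations of the players. Hence every image of $T$ under them is relevant at $(v,P^W)$. Since $A\cap Z_l=\{l\}$, and each $l\in A'$ can independently be moved to at least $h$ positions, there are at least $h^t$ images.
\end{proof}

\bigskip

The next lemma says that an efficient anonymous value other than $ED$ cannot make the payoff of every player independent of his own role in the game. This is a form of the impartiality studied by de Clippel et al. (2008). For a game $(R,u)$ with $r$ players and $C\subseteq R$, define
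\[
u_C(T)=\begin{cases}u(T\cap C)&\text{if }|T|\le r/2,\\ u\bigl(T\cup(R\setminus C)\bigr)&\text{if }|T|>r/2.\end{cases}
\]
In $u_C$, the resources of the players outside $C$ are controlled by majority vote.

\begin{lemma}
\label{l6}
Let $f$ be efficient and anonymous, with $f(R,u)\ne ED(R,u)$. Then $f_j(R,u_C)\ne f_j(R,u_{C\setminus j})$ for some $C\subseteq R$ and $j\in C$. Moreover, when one of these two games is turned into the other one coalition at a time, in any order, some step is a witness of size at least $r/2$.
\end{lemma}

\begin{proof}
Suppose that there are no such $C$ and $j$. We show by induction on $|C|$ that every player receives $u(R)/r$ in $u_C$. Each $j\in C$ receives what he does in $u_{C\setminus j}$, which is $u(R)/r$. The players outside $C$ are symmetric in $u_C$, and $u_C(R)=u(R)$. So they also receive $u(R)/r$, by anonymity and efficiency. Since $u_R=u$, this is a contradiction.

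The games $u_C$ and $u_{C\setminus j}$ can differ at $T$ only if $j\in T$ and $|T|\le r/2$, or $j\notin T$ and $|T|>r/2$. In both cases the side opposite to $j$ has at least $r/2$ players. Some step must change the payoff of $j$, and that step is the required witness.
\end{proof}

\bigskip

Proof of Theorem \ref{reach}.

\bigskip

\begin{proof}
Let $\rho=\rho(f)$ be finite. Changing one worth at a time, we see that $f_i$ depends only on the coalitions whose side opposite to $i$ has at most $\rho$ players. So each number $f_{[S]}(v/P^S)$ in Proposition \ref{rep} is determined by worths $v(A)$ and $v(N\setminus A)$, where $A$ is formed by at most $\rho$ sets that are unions of $P$ or singletons. Thus
\[
q_f(n)\le2\sum_{j=0}^{\rho}\binom{2n}{j}=O(n^\rho).
\]
For $\rho=0$, only $v(N)$ is needed.

Conversely, take a witness of size $t\ge1$ with $r$ players. Lemma \ref{l5} with $h=1+\lfloor(n-r)/(2t)\rfloor$ gives $q_f(n)=\Omega(n^t)$. If $1\le\rho<\infty$ we can take $t=\rho$, and if $\rho=\infty$ we can take $t$ arbitrarily large.
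\end{proof}

\bigskip

Proof of Theorem \ref{ed}.

\bigskip

\begin{proof}
By Proposition \ref{rep}, $g=g^f$ with $f$ efficient and anonymous. Suppose that $f\ne ED$ on a game with $r$ players, so that $r\ge2$. Lemma \ref{l6} provides a witness of size at least $t=\lfloor r/2\rfloor$ with $r$ players. For $h=\lfloor n/r\rfloor$ we have $r+2t(h-1)\le rh\le n$, and Lemma \ref{l5} gives $q_f(n)\ge h^t$.

Hence, if $q_f(n)=O(n^b)$ for an integer $b\geq 0$, then $f=ED$ on all games with at least $m_0=2b+2$ players. When $P$ has $m\ge m_0$ unions, the game of Proposition \ref{rep} is $w(S)=v(N)/(m+p_k-|S|)$. It is symmetric, so $g_i(N,v,P)=v(N)/(mp_k)$ for $i\in P_k$.

Conversely, suppose that $g=ED^U$ whenever there are at least $m_0$ unions. Then $f=ED$ on all games with at least $m_0$ players, so $\rho(f)\le m_0$, and Theorem \ref{reach} applies.
\end{proof}

\bigskip

Proof of Theorem \ref{circuits}.

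\bigskip

\begin{proof}
Fix $t\geq1$, and apply Lemma \ref{l6} to a dictator game with $r=2t$ players, changing the coalitions in lexicographic order. We obtain a witness of size at least $t$ whose games are $\{0,1\}$-valued and have circuits of size polynomial in $t$. Apply the construction of Lemma \ref{l5} with $h=2$ and $n=4t$. The game $v$ also has a circuit of polynomial size. For each $l\in A'$, fix two of the positions to which $l$ can be moved. This yields distinct coalitions $T_x$, $x\in\{0,1\}^t$, such that flipping the worth of any single one of them changes $g^f(v,P^W)$. A circuit of polynomial size recognizes these coalitions and recovers $x$ from $T_x$. The two circuits and the set $W$ depend only on $t$, and we take them as advice.

Given a Boolean formula $\varphi$ with $t$ variables, let $v_\varphi$ arise from $v$ by flipping the worth of $T_x$ for every satisfying assignment $x$. From the advice, a circuit for $v_\varphi$ is built in polynomial time. If $\varphi$ is unsatisfiable, then $v_\varphi=v$. If $\varphi$ has exactly one satisfying assignment, then $g^f(v_\varphi,P^W)\ne g^f(v,P^W)$. So a polynomial-time algorithm for our problem gives circuits of polynomial size that separate these two cases.

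Valiant and Vazirani (1986) give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable and, with at least inverse polynomial probability, turns a satisfiable formula into one with a unique satisfying assignment. Repeating it and fixing the random bits, as in Adleman (1978), we obtain circuits of polynomial size for satisfiability. Thus $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\section*{References}

\noindent Adleman L (1978). Two theorems on random polynomial time. In: Proceedings of the 19th Annual Symposium on Foundations of Computer Science, 75-83.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
\noindent Alonso-Meijide JM, Fiestras-Janeiro G (2002). Modification of the Banzhaf value for games with a coalition structure. Annals of Operations Research 109, 213-227.\newline
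\noindent Bachrach Y, Markakis E, Resnick E, Procaccia AD, Rosenschein JS, Saberi A (2010). Approximating power indices: theoretical and empirical analysis. Autonomous Agents and Multi-Agent Systems 20, 105-122.\newline
\noindent Besner M (2020). Values for level structures with polynomial-time algorithms, relevant coalition functions, and general considerations. MPRA Paper 101464.\newline
\noindent Buhrman H, de Wolf R (2002). Complexity measures and decision tree complexity: a survey. Theoretical Computer Science 288, 21-43.\newline
\noindent de Clippel G, Moulin H, Tideman N (2008). Impartial division of a dollar. Journal of Economic Theory 139, 176-191.\newline
\noindent Deng X, Papadimitriou CH (1994). On the complexity of cooperative solution concepts. Mathematics of Operations Research 19, 257-266.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
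\noindent G\'omez-R\'ua M, Vidal-Puga J (2010). The axiomatic approach to three values in games with coalition structure. European Journal of Operational Research 207, 795-806.\newline
\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.\newline
\noindent Hart S, Mas-Colell A (1989). Potential, value, and consistency. Econometrica 57, 589-614.\newline
\noindent Hiraki K, Ishihara S, Kongo T, Shino J (2026). ESENSC: A polynomial-time axiomatic alternative to SHAP. arXiv:2603.00496.\newline
\noindent Huettner F (2026). Balanced contributions in networks and games with externalities. arXiv:2604.13794.\newline
\noindent Myerson RB (1980). Conference structures and fair allocation rules. International Journal of Game Theory 9, 169-182.\newline
\noindent Owen G (1972). Multilinear extensions of games. Management Science 18, 64-79.\newline
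\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
\noindent Russo L (1981). On the critical percolation probabilities. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 56, 229-237.\newline
\noindent Saavedra-Nieves A, Garc\'{\i}a-Jurado I, Fiestras-Janeiro G (2018). Estimation of the Owen value based on sampling. In: The Mathematics of the Uncertain: A Tribute to Pedro Gil (E Gil, E Gil, J Gil, MA Gil, eds.), Springer, 347-356.\newline
\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.\newline
\noindent Uribarri G, Matakos A (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.\newline
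\noindent Valiant LG, Vazirani VV (1986). NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 85-93.\newline
\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.

\end{document}
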